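# The Connectivity Threshold of the Adaptive Neighborhood Graph on Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive neighborhood graph of Giesen and Wagner joins each sample point to all points within $c$ times its nearest neighbor distance. On tight samples of a $k$-dimensional manifold, a constant $c$ suffices to recover the components and the dimension and to approximate geodesic distances. Giesen and Wagner suggested using the $m$th nearest neighbor to extend the method to random samples. We determine how large $c$ and $m$ must then be for connectivity. Draw $n$ independent points from a smooth positive density on a closed connected manifold, and let $m=o(\log n)$. Connectivity has a sharp threshold at $J_{k,m}\,mc^k=\log n$, where $J_{k,m}$ depends only on $k$ and $m$. If also $m\to\infty$, the threshold is $mc^k=2\log n$ in every dimension $k\ge2$. For the original graph on a curve it is $c\approx1.13\log n$, with an explicit integral for the constant. If $m\log(2c)=o(\log n)$, the graph has unbounded stretch, and for $k\ge 2$ the dimension test fails at some sample point.

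## 1. Introduction

A neighborhood graph is the simplest model of a $k$-dimensional manifold $M\subset\mathbb R^d$ that can be built from a finite sample $P$. The difficulty is to choose the neighborhoods without knowing $k$ or the local density of $P$.

Giesen and Wagner [5] join each $p\in P$ to all points within $c$ times the distance from $p$ to its nearest neighbor. They assume that $P$ is a *tight* sample, that is, both dense and well separated relative to the local feature size. For a suitable constant $c$, their graph then has $2^{O(k)}n$ edges, where $n=|P|$. It has the same components as $M$, reveals the dimension at every sample point, and approximates all geodesic distances.

Random samples are not tight. The conclusion of [5] therefore proposes a combination with the nearest neighbor graph, in which several nearest neighbors set the scale, and expects it to work for locally uniform random samples. We study the resulting graph $G_{c,m}(P)$, where the radius at $p$ is $c$ times the distance to the $m$th nearest neighbor. A neighborhood has about $mc^k$ points on average.

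The closest earlier work concerns two classical graphs. If one global radius is used for uniform points on a flat torus, connectivity sets in at average degree $\log n$, by a theorem of Penrose [8]. The $m$-nearest neighbor graph, which is the case $c=1$, is harder. In the plane its threshold is of order $\log n$ [11]. Balister et al. [1], [2] proved that it is asymptotic to a constant times $\log n$. That constant lies between $0.3043$ [1] and $0.4125$ [10], and its value is unknown. Berry and Sauer [3] study a related rescaled graph and its Laplacian. We know of no earlier connectivity threshold for $G_{c,m}$ with $c>1$.

Let $M$ be closed and connected, and let $P$ consist of $n$ independent points with a smooth positive density. We prove the following.

1. For $m=o(\log n)$, the graph becomes connected at $J_{k,m}\,mc^k=\log n$. The constant $J_{k,m}$ does not depend on $M$ or on the density. At $\lambda<1$ times the threshold there are at least $n^{1-\lambda-o(1)}$ components (Theorem 2). In particular, no constant choice of $c$ and $m$ works.
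2. For $k\ge2$ we have $J_{k,m}\to\frac12$ as $m\to\infty$. For the original graph we have $\frac12<J_{k,1}\le2$ if $k\ge2$, and $J_{1,1}\approx0.883$ is an explicit integral (Theorem 1). For $k\ge 2$ and a large constant $c$, the critical $m$ is therefore close to $2c^{-k}\log n$ (Corollary 1).
3. The other two guarantees of [5] need more than connectivity does. If $m\log(2c)=o(\log n)$, the stretch is unbounded, and for $k\ge2$ the dimension test errs at some point (Theorem 3).

The obstruction to connectivity is not an empty ball. A tiny cluster of $m+1$ points is cut off exactly when every other point, at distance $t$ from it, has $m$ neighbors within about $t/c$. For large $c$ this is a short-range constraint on a large region, and $J_{k,m}$ is the integral of its cost per unit mass.

We define this cost by the subadditivity argument of statistical mechanics [9]. Bounding the probability of a small component through its extreme points is an idea from the study of the classical graphs, as in [1].

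## 2. Random Samples and Charts

Let $M\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, of dimension $k\ge1$. Let $g$ be a smooth positive probability density on $M$. Both are fixed, and $P$ consists of $n$ independent points with density $g$. *With high probability* means with probability $1-o(1/\log n)$. Logarithms are natural, $B(t)$ is the ball of radius $t$ around the origin of $\mathbb R^k$, and $\omega_k$ is the volume of $B(1)$.

**The Graph.** Let $r_m(p)$ be the Euclidean distance from $p\in P$ to its $m$th nearest neighbor. For $c\ge1$ we call $c\,r_m(p)$ the *radius* of $p$, and we set
$$N_{c,m}(p)=\{q\in P\setminus\{p\}:\|p-q\|\le c\,r_m(p)\}.$$
In $G_{c,m}(P)$, the points $p$ and $q$ are joined by a straight edge if $q\in N_{c,m}(p)$ or $p\in N_{c,m}(q)$. The graph of [5] is $G_{c,1}(P)$. Increasing $c$ or $m$ only adds edges.

**Poisson Samples.** Let $\Pi$ be the Poisson process on $M$ with intensity $ng$. The *mass* of a region is its expected number of points. The following transfer principle is standard.

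**Lemma 1.** *Every event has probability at most $e\sqrt n$ times as large for $P$ as for $\Pi$. If it depends only on the points in a region of mass at most $n/2$, the factor $e\sqrt n$ can be replaced by $4$.*

*Proof.* The sample $P$ is $\Pi$ conditioned on $|\Pi|=n$, an event of probability at least $1/(e\sqrt n)$. In the second case, condition on the points in the region. The number of remaining points is Poisson with mean at least $n/2$, so it takes any given value with probability at most $\sqrt{2/n}$. □

**Charts.** Let $1\le L=O(\log n)$ and $z\in M$. Define $\rho_z$ by $ng(z)\omega_k\rho_z^k=L$. Project a neighborhood of $z$ orthogonally to $T_zM=\mathbb R^k$, and write the projected density as $g(z)\gamma(y)$, so that $\gamma(0)=1$. Replace the coordinate $y_1$ by $\int_0^{y_1}\gamma(t,y_2,\dots,y_k)\,dt$, and divide all coordinates by $\rho_z$.

The *chart at $z$* is the part of $M$ that this map sends onto $B(\log^2n)$. In the chart, $\Pi$ has constant intensity $L/\omega_k$. Chart distances agree with distances in $\mathbb R^d$, divided by $\rho_z$, up to a factor $1+O(n^{-1/k}\log^3n)$, uniformly in $z$. In particular, they agree up to an additive $o(1)$. There are $n^{1-o(1)}$ pairwise disjoint charts.

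## 3. The Cost of Small Neighborhoods

In this section we work with the Poisson process of intensity $m/\omega_k$ in $\mathbb R^k$, so a ball of radius $s$ has mass $ms^k$. A point is *$s$-supported* if at least $m$ other points lie within distance $s$ of it. It is $s$-supported *in $U$* if these points can be taken from $U$.

Let $Q$ be a cube of side $\ell$ and mass $V$. We consider two events.

- $A(Q)$: every point in $Q$ is $s$-supported in $Q$.
- $A'(Q)$, for $\ell\ge4s$: every point in the concentric cube of side $\ell-2s$ is $s$-supported.

Both depend only on the points in $Q$. Set
$$a(\ell)=-\frac{\log\Pr A(Q)}{V},\qquad a'(\ell)=-\frac{\log\Pr A'(Q)}{V}.$$
An empty cube satisfies $A(Q)$, and $A(Q)$ implies $A'(Q)$. Hence $0\le a'\le a\le1$.

**Lemma 2 (Cube Lemma).** *The limit $I_{k,m}(s)=\lim_{\ell\to\infty}a(\ell)$ exists, is nonincreasing in $s$, and is at most $a(\ell)$ for every $\ell>0$. For $\ell\ge4s$,*
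$$a'(\ell)\le I_{k,m}(s)\le a(\ell)\le a'(\ell)+C/\ell,$$
*where $C$ depends on $k$ and $s$ but not on $m$.*

*Proof.* Cover the layer between $Q$ and the inner cube by $O(\ell^{k-1})$ cubes of diameter $s$ contained in the layer. Each has mass $\kappa m\ge\kappa(m+1)/2$, for some $\kappa=\kappa(k,s)>0$. It therefore contains more than $m$ points with probability at least $(1-e^{-\kappa/2})^{m+1}$. If all these cubes do, and $A'(Q)$ holds, then $A(Q)$ holds.

Given the points in the inner cube, all these events are increasing in the points of the layer. Increasing events of a Poisson process are positively correlated, by the Harris inequality [7]. Thus
$$\Pr A(Q)\ge e^{-O(m\ell^{k-1})}\Pr A'(Q),$$
which is the last inequality of the lemma.

Now pack a cube of side $\ell_1\to\infty$ with cubes of side $\ell$, leaving a fraction $o(1)$ uncovered. The event $A$ for the large cube holds if $A$ holds for all small cubes and the rest is empty. It implies $A'$ for all small cubes. By independence,
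$$a'(\ell)\le\liminf a(\ell_1)\le\limsup a(\ell_1)\le a(\ell).$$
Letting $\ell\to\infty$ shows that the limit exists. Monotonicity in $s$ is clear. □

Next we find the cost for large $m$. Let $h(t)=t\log t-t+1$, and put
$$H(t)=\begin{cases}0,&t\le1,\\ h(t),&1\le t\le e,\\ 1,&t\ge e.\end{cases}$$
The next lemma says that one of two strategies is optimal: raise the density uniformly, or have no points at all.

**Lemma 3.** *For all $k\ge 1$ and $s>0$, we have $I_{k,m}(s)\to H(s^{-k})$ as $m\to\infty$.*

*Proof.* Fix $\ell\ge4s$ and cut $Q$ into congruent cubical cells of small diameter $\sigma$. Let $x_i$ be the number of points in cell $i$ divided by its mass. We use Cramér's theorem [4] for these finitely many independent Poisson variables. For fixed $t>1$ and $b\ge 0$, it gives, as $m\to\infty$,
$$\Pr[\text{all }x_i\ge t]=e^{-(h(t)+o(1))V},\qquad \Pr[\operatorname{avg}_i h(x_i)\ge b]\le e^{-(b-o(1))V}.$$

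For the upper bound, take $t>\max\{1,s^{-k}\}$, and take $\sigma$ so small that $t(s-\sigma)^k>1$. If all $x_i\ge t$ and $m$ is large, every ball of radius $s$ in $Q$ contains more than $m$ points. So $\limsup_m a'(\ell)\le h(t)$. Lemma 2 with $\ell\to\infty$, together with $I_{k,m}\le1$, yields $\limsup_m I_{k,m}(s)\le H(s^{-k})$.

For the lower bound, write $i\sim j$ if the cells $i$ and $j$ are at distance at most $s$. Let $D$ be the number of cells so related to a given cell in the infinite grid, and set $y_i=D^{-1}\sum_{j\sim i}x_j$, summing over cells of $Q$. Since the relation is symmetric, $\sum y_i\le\sum x_i$.

The $D$ cells related to a given one lie in a ball of radius $s+2\sigma$. Hence, on the event $A(Q)$,
$$x_i>0\quad\Longrightarrow\quad y_i\ge t:=(s+2\sigma)^{-k}.$$
Summing the inequality $x\log(x/y)\ge x-y$ over the nonempty cells gives
$$\sum x_i\log x_i\ge\sum_{x_i>0} x_i\log y_i\ge(\log t)\sum x_i.$$
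Let $\bar x$ be the average of the $x_i$. By this inequality and the convexity of $h$,
$$\operatorname{avg}_ih(x_i)\ge\max\{1+\bar x(\log t-1),\ h(\bar x)\}.$$
If $t\ge e$, the first term is at least $1$. If $1\le t\le e$, the first term is at least $h(t)$ when $\bar x\le t$, and the second is when $\bar x\ge t$. So the average is always at least $H(t)$, and $\liminf_m a(\ell)\ge H(t)$. Now let $\sigma\to0$ and $\ell\to\infty$, and use Lemma 2. □

**The Threshold Constant.** We define
$$J_{k,m}=\int_0^\infty I_{k,m}(s)\,ks^{k-1}\,ds\quad(k\ge2),\qquad J_{1,m}=\int_0^\infty\min\{\tfrac12,I_{1,m}(s)\}\,ds.\tag{1}$$
Curves differ because they can be disconnected by two cuts that are far apart. Since $I_{1,m}$ is nonincreasing,
$$J_{1,m}=\min_{t\ge0}\Big(\frac t2+\int_t^\infty I_{1,m}(s)\,ds\Big).\tag{2}$$

**Lemma 4.** *There are $C,\gamma>0$, depending only on $k$, such that $I_{k,m}(s)\le Ce^{-\gamma s^k}$ and $I_{k,m}(\frac12)\ge\gamma$ for all $m$ and $s$. In particular, $J_{k,m}$ lies between two positive constants that depend only on $k$.*

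*Proof.* A cube of diameter $s$ has mass $\mu=\Omega(ms^k)$, and it satisfies $A$ if it contains more than $m$ points. Once $\mu\ge2m$, this fails with probability at most $e^{-\mu/8}$, by Chernoff's bound. The first claim follows from $I_{k,m}\le a(\ell)$ and $I_{k,m}\le1$.

The event $A'(Q)$ fails if $Q$ contains a single point and that point lies in the inner cube. So $I_{k,m}(\frac12)\ge a'(2)>0$ for each $m$. By Lemma 3, these numbers converge to $H(2^k)>0$. □

We turn to $m=1$. Here $A(Q)$ says that no point of $Q$ is isolated in the graph that joins points of $Q$ at distance at most $s$.

**Lemma 5.** *With $u=s^k$, we have $2+u/2-e^u\le I_{k,1}(s)\le(1+u)e^{-u}$.*

*Proof.* A graph without isolated vertices has a spanning forest of stars, each with at least one edge. The placements in $Q$ of a given labeled star with $i$ edges have intensity measure at most $Vu^i$. On $i+1$ labeled vertices there is one star if $i=1$, and there are $i+1$ if $i\ge2$. The exponential formula gives
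$$\Pr A(Q)\le e^{-V}\exp\Big(V\Big(\frac u2+\sum_{i\ge2}\frac{u^i}{i!}\Big)\Big),$$
which is the lower bound.

For the upper bound, delete the isolated points from the process in $Q$. The remaining set $X$ always satisfies $A(Q)$. Let $F(X)$ be the mass of the part of $Q$ at distance more than $s$ from $X$. All deleted points lie in that part. Summing over the possible deleted sets shows that the law of $X$ has density at most $\sum_jF(X)^j/j!=e^{F(X)}$ with respect to the Poisson law. Hence
$$\Pr A(Q)\ge\mathbb E\,e^{-F(X)}\ge e^{-\mathbb EF(X)}.$$
A location at distance at least $2s$ from the boundary contributes to $F(X)$ only if its $s$-ball is empty or contains an isolated point. This has probability at most $e^{-u}+ue^{-u}$. Let $\ell\to\infty$. □

**Lemma 6.** *The function $I_{1,1}$ is a decreasing bijection from $(0,\infty)$ to $(0,1)$. It takes the value $1-\theta$ at $s=-\frac2\theta\log q(\theta)$, where*
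$$q(\theta)=\tfrac12\Big(1-\theta+\sqrt{(1-\theta)(1+3\theta)}\Big).$$

*Proof.* Rescale to intensity one, and call a gap between consecutive points *short* if it is at most $s/2$, and *long* otherwise. A nonempty configuration in an interval satisfies $A$ exactly if its sequence of gaps is a short gap followed by blocks of the form (short) or (long, short).

For $\theta>0$ put $q=e^{-\theta s/2}$. The integrals of $e^{-\theta x}$ over the short and the long gap lengths are $\alpha=(1-q)/\theta$ and $\beta=q/\theta$. Therefore
$$\int_0^\infty e^{-\theta\ell}\,e^{\ell}\Pr A([0,\ell])\,d\ell=\frac1\theta+\frac{\alpha}{\theta^2}\sum_{i\ge0}(\alpha+\alpha\beta)^i.$$
By Lemma 2, the left side has abscissa of convergence $1-I_{1,1}(s)$. The quantity $\alpha(1+\beta)$ is strictly decreasing in $\theta$, unbounded as $\theta\to0$, and less than $1$ at $\theta=1$. So the abscissa is the unique $\theta\in(0,1)$ with $\alpha(1+\beta)=1$, that is, with $(1-q)(\theta+q)=\theta^2$. The only root of this equation in $(0,1)$ is $q=q(\theta)$. □

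The same function arises in Holroyd's analysis of bootstrap percolation [6], also from forbidding two consecutive gaps. He shows that $\int_0^1-\log q(\theta)\,d\theta/\theta=\pi^2/18$.

Together, these lemmas give the constants.

**Theorem 1.**

(i) *For $k\ge2$, we have $\lim_{m\to\infty}J_{k,m}=\frac12$. Moreover, $\lim_{m\to\infty}J_{1,m}=\frac12\log^2t_0\approx0.295$, where $t_0>1$ solves $h(t_0)=\frac12$.*

(ii) *For $k\ge2$, we have $\frac12<J_{k,1}\le2$.*

(iii) *$J_{1,1}=-2\int_{1/2}^1\log q(\theta)\,d\theta/\theta\approx0.883$.*

*Proof.* For $1\le t\le e$,
$$\int_0^\infty\min\{h(t),H(1/v)\}\,dv=\frac{h(t)}t+\int_{1/t}^1\Big(1-\frac{1+\log v}{v}\Big)dv=\frac12\log^2t.$$
Part (i) follows from Lemmas 3 and 4 by dominated convergence, with $v=s^k$ and with $t=e$ or $t=t_0$. For (ii), integrate the lower bound of Lemma 5 over $u\in[0,1]$, which gives $\frac{13}4-e>\frac12$. The upper bound integrates to $2$. For (iii), integrate the inverse of $I_{1,1}$ over $(0,\frac12)$, using Lemma 6. □

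## 4. Connectivity

Fix $\lambda>0$, let $m=o(\log n)$, and define $c$ by
$$J_{k,m}\,mc^k=\lambda\log n.\tag{3}$$
We use charts with $L=mc^k$. By Lemma 4, $L=\Theta(\log n)$, and so $c\to\infty$. Dilating a chart by $c$ produces the process of Section 3. In chart units, an $(s/c)$-supported point has radius at most $s+o(1)$, and any other point has radius at least $s-o(1)$.

It suffices to prove our claims along some subsequence of every sequence of values of $n$. We may therefore assume that $m$ is constant or tends to infinity. Let $I$ and $J$ be the limits of $I_{k,m}$ and $J_{k,m}$. They satisfy (1), (2), and Lemma 4, and $e^{-JL}=n^{-\lambda+o(1)}$.

By Chernoff's bound, with probability $1-O(1/n)$ all $p\in P$ have $r_m(p)=O((\log n/n)^{1/k})$. In that case,
$$\text{all radii and edge lengths are }O(\log n)\text{ in chart units.}\tag{4}$$

We first extend the Cube Lemma to a support distance that varies with the position.

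**Lemma 7 (Profile Lemma).** *Fix a bounded set $U\subset\mathbb R^k$ whose boundary has measure zero. Fix a positive continuous function $\varphi$ on its closure that is constant or has level sets of measure zero. Put $W=\omega_k^{-1}\int_UI(\varphi(y))\,dy$. Then, for $\Pi$ in a chart,*

(i) *with probability at least $e^{-(W+o(1))L}$, every point $y$ in $U$ is $(\varphi(y)/c)$-supported in $U$;*

(ii) *with probability at most $e^{-(W-o(1))L}$, every point $y$ in $U$ is $(\varphi(y)/c)$-supported.*

*Proof.* Take the cubes of a fixed fine grid that lie in $U$, and pack each with small cubes of side $\ell/c$. As $c\to\infty$, these fill all but a fraction $o(1)$ of it.

For (i), require the event $A$ for each dilated small cube, with $s$ the minimum of $\varphi$ on its grid cube. Require the rest of $U$ to be empty. For (ii), observe that the event implies $A'$ for each dilated small cube, with $s$ the maximum of $\varphi$ on its grid cube.

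The events for different small cubes are independent, and only finitely many values of $s$ occur. Apply Lemma 2, and let first $n$ and then $\ell$ tend to infinity. The exponents become upper and lower Riemann sums for $W$. Since $I$ is monotone, $I\circ\varphi$ is Riemann integrable, so refining the grid proves both claims. □

Now we construct the obstructions.

**Lemma 8.** *If $\lambda<1$ and $\xi>0$, then with high probability $G_{c,m}(P)$ has at least $n^{1-\lambda-\xi}$ components.*

*Proof.* We may assume $\xi<1-\lambda$. Fix a small $\eta>0$ and then a large $T$. Suppose first that $k\ge2$, and consider three independent events for $\Pi$ in a chart.

(a) The ball $B(3\eta)$ contains exactly $m+1$ points, and they all lie in $B(\eta/c)$. Since $m=o(L)$, this has probability
$$e^{-(3\eta)^kL}\frac{(m\eta^k)^{m+1}}{(m+1)!}=e^{-((3\eta)^k+o(1))L}.$$

(b) Every point $y$ in $B(T)\setminus B(3\eta)$ is $((\|y\|-\eta)/c)$-supported in this annulus. Lemma 7(i) applies, with
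$$W\le\int_0^\infty I(s)\,k(s+\eta)^{k-1}ds=J+O(\eta).$$

(c) For $t=T,2T,4T,\dots$ up to $\frac12\log^2n$, partition $B(2t)\setminus B(t)$ into $O(c^k)$ cells of diameter at most $t/(2c)$ and mass $\Omega(mt^k)$. The event is that every cell contains more than $m$ points. A given cell fails with probability $e^{-\Omega(t^k)}$. Since $c^k\le L$, the event has probability at least $e^{-\eta L}$ if $T$ is large.

Suppose that (a), (b), (c), and (4) hold. The $m+1$ central points have radius at most $2\eta+o(1)$, so their neighborhoods contain no other points. A point $y$ in the region of (b) has radius at most $\|y\|-\eta+o(1)$. A point in the region of (c) has radius at most $\|y\|/2+o(1)$. All remaining points are too far away, by (4). So the central points form a component.

For $k=1$, let $t_*$ attain the minimum in (2). Keep (c), and replace (a) and (b) by the following events.

(a′) The interval $B(t_*/2+\eta)$ is empty.

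(b′) Every point $y$ in $B(T)\setminus B(t_*/2+\eta)$ is $((|y|+t_*/2)/c)$-supported in this set.

By Lemma 7(i), they hold together with probability at least $e^{-(J+\eta+o(1))L}$. Given also (c) and (4), no edge crosses the center of the chart, and there are sample points on both sides of it. Any $j$ such cuts in disjoint charts leave at least $j$ components.

In both cases, if $\eta$ is small, the three events hold in a given chart with probability at least $n^{-\lambda-\xi/2}$. There are $n^{1-o(1)}$ disjoint charts, and they are independent for $\Pi$. By Chernoff's bound, at least $n^{1-\lambda-\xi}$ of them succeed, except with probability $\exp(-n^{\Omega(1)})$. Lemma 1 transfers this to $P$. □

It remains to show that there is no cheaper obstruction. Choose $O(n)$ charts whose unit balls cover $M$, and a constant $R\ge1$ with $R^kL\ge2\log n$. By Lemma 1, with high probability
$$\text{each of these charts has a sample point in }B(R).\tag{5}$$
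More generally, we may discard any event that depends only on one of these charts and has probability $n^{-1-\Omega(1)}$ for $\Pi$. We call such an event *negligible*.

**Lemma 9.** *If $k\ge2$ and $\lambda>1$, then $G_{c,m}(P)$ is connected with high probability.*

*Proof.* We show that, in each chosen chart, all sample points in $B(4R)$ belong to one component. This suffices. If the unit balls of two charts meet, then $B(R)$ in one lies inside $B(4R)$ in the other, so by (5) their components coincide. Since $M$ is connected, the graph is connected.

*Step 1: a connected shell.* Cut the chart into cubes of diameter $0.1$. A point that is not $(1/(2c))$-supported is called a *hub*. It is adjacent to every sample point within distance $0.4$.

By Lemma 7(ii) and $I(\frac12)>0$, there is a constant $K$ such that any $K$ given cubes are all without hubs with probability at most $n^{-2}$. Consider the shells
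$$S_j=\{y:4R+2j\le\|y\|\le4R+2j+1\},\qquad j=1,\dots,K.$$
No cube meets two of them, and a bounded number of cubes meet each. Apart from a negligible event, there is therefore a shell $S$ such that every cube meeting $S$ contains a hub. Since $k\ge2$, the shell is connected. Hence these hubs and all sample points in $S$ lie in one component $C$.

*Step 2: other components cannot cross the shell.* Let $pq$ be an edge with $p$ in the ball enclosed by $S$ and $q$ outside the outer sphere of $S$. By (4), both lie in the chart. The segment $pq$ crosses the middle sphere of $S$ at a point at distance at least $\frac12$ from both ends. A hub of $C$ lies within $0.1$ of that point, and hence within $\|p-q\|-0.4$ of both $p$ and $q$. One of $p$ and $q$ has the other in its neighborhood, so it also has this hub in its neighborhood. Thus $p,q\in C$.

It follows that any component other than $C$ that meets $B(4R)$ is contained in $B(4R+2K)$.

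*Step 3: there is no such component.* Let $X$ be a component contained in $B(4R+2K)$. Let $a_+$ and $a_-$ be points of $X$ with the largest and the smallest first coordinate. From a fixed finite grid, choose $b_\pm$ within distance $\eta$ of $a_\pm$, with $\pm(b_\pm-a_\pm)_1>0$. The half-balls
$$U_\pm=\{y:\|y-b_\pm\|\le T,\ \pm(y-b_\pm)_1\ge0\}$$
are disjoint and contain no point of $X$.

A sample point $y\in U_\pm$ is not adjacent to $a_\pm$. It is therefore $((\|y-b_\pm\|+2\eta)/c)$-supported. For given $b_\pm$, Lemma 7(ii) bounds the probability of this event, with
$$W=\int_0^TI(s+2\eta)\,ks^{k-1}\,ds.$$
As $\eta\to0$ and $T\to\infty$, we have $W\to J$. Fix $\eta$ and $T$ with $\lambda W/J>1$. The probability is then at most $n^{-\lambda W/J+o(1)}$. There are boundedly many choices of $b_\pm$, so the union of these events is negligible. □

**Lemma 10.** *If $k=1$ and $\lambda>1$, then $G_{c,m}(P)$ is connected with high probability.*

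*Proof.* Otherwise two sample points that are consecutive along $M$ lie in different components. By (5), they have bounded coordinates $p<q$ in one of the chosen charts. From a fixed finite grid, choose $b_-\in[p-\eta,p)$ and $b_+\in(q,q+\eta]$. Put $t=b_+-b_-$.

The interval $(b_-+\eta,b_+-\eta)$ contains no sample point. Every sample point $y\in[b_--T,b_-]$ is $((b_+-y+\eta)/c)$-supported, since otherwise its radius would reach both $p$ and $q$. The symmetric statement holds on $[b_+,b_++T]$.

These support conditions depend only on points within $O(1/c)$ of the two outer intervals. For large $n$ they are therefore independent of the empty interval under $\Pi$. By Lemma 7(ii) and (2), the joint probability is at most $e^{-(W'-o(1))L}$, where
$$W'=\frac{t-2\eta}2+\int_{t+\eta}^{t+\eta+T}I(s)\,ds\ \ge\ J-2\eta-\int_T^\infty I(s)\,ds.$$
For small $\eta$ and large $T$, the union over all choices of $b_\pm$ is negligible. □

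The graph is monotone in $c$, so we can drop the assumption (3). Lemmas 8–10 give our main result.

**Theorem 2.** *Let $P$ consist of $n$ independent points with a smooth positive density on a smooth, closed, connected $k$-manifold in $\mathbb R^d$. Let $m=m(n)=o(\log n)$ and $c=c(n)\ge1$, and let $\lambda,\xi>0$ be constants. With high probability, the following hold.*

(i) *If $\lambda>1$ and $J_{k,m}\,mc^k\ge\lambda\log n$, then $G_{c,m}(P)$ is connected.*

(ii) *If $\lambda<1$ and $J_{k,m}\,mc^k\le\lambda\log n$, then $G_{c,m}(P)$ has at least $n^{1-\lambda-\xi}$ components.*

*In particular, if $k\ge2$ and $m\to\infty$, the threshold is $mc^k=(2+o(1))\log n$.*

The theorem also locates the threshold when $c$ is a large constant and $m$ is of order $\log n$.

**Corollary 1.** *Let $k\ge2$ and $0<\xi<2$. There is $c_0=c_0(M,g,\xi)$ such that the following holds for every constant $c\ge c_0$. With probability tending to one, $G_{c,m}(P)$ is connected if $m\ge(2+\xi)c^{-k}\log n$, and disconnected if $m\le(2-\xi)c^{-k}\log n$.*

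*Proof.* By monotonicity, it suffices to consider the extreme admissible integer $m$ in each claim. Suppose that one claim fails for constants $c_j\to\infty$. For each $j$, its failure probability is bounded away from zero for infinitely many $n$. Choose such an $n_j$ so large that this probability exceeds $1/\log n_j$ and the corresponding $m_j$ exceeds $j$. Then $m_j\to\infty$ and $m_j=o(\log n_j)$. By Theorems 1(i) and 2, the failure probability is $o(1/\log n_j)$, a contradiction. □

## 5. Dimension Detection and Geodesic Distances

The dimension test of [5] reports the first dimension in which it finds a subspace within a fixed tolerance of all directions from $p$ to the points of its neighborhood. The distance bound of [5] says that the graph distance $\operatorname{dist}_G$ is at most a constant times the geodesic distance $\operatorname{dist}_M$, for all pairs of sample points. A single local configuration defeats both.

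**Theorem 3.** *Let $P$ be as in Theorem 2, let $c\ge1$, and suppose that $m\log(2c)=o(\log n)$. For every constant $K$, with high probability there are distinct $p,q\in P$ such that*

(i) *all segments from $p$ to $N_{c,m}(p)$ make an angle of at most $1/K$ with one line, and*

(ii) *$\operatorname{dist}_G(p,q)\ge K\operatorname{dist}_M(p,q)$, where $G=G_{c,m}(P)$.*

*Proof.* Use charts with $L=m$. Fix a small $a>0$, and put $b=a^2/c$. Consider the three balls of radius $ab$ centered at $0$, $be_1$, and $ae_1$, where $e_1$ is the first unit vector. Suppose that they contain $1$, $m$, and $m+1$ points, respectively, and that $B(1)$ contains no others. For $\Pi$ this has probability
$$e^{-m}\frac{(m(ab)^k)^{2m+2}}{m!\,(m+1)!}\ge e^{-O(m\log(2c))}=n^{-o(1)}.$$
By independence and Lemma 1, it happens with high probability in one of $n^{1-o(1)}$ disjoint charts.

Let $p$ be the point in the first ball, and let $q$ be a point in the third. All $2m+2$ points have radius at most $2a^2$. Hence $N_{c,m}(p)$ consists of the $m$ points in the second ball. Their directions from $p$ are within $O(a)+o(1)$ of one line.

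No edge joins the first two balls to the third. A path from $p$ to $q$, if there is one, must therefore leave $B(1)$, and it has length at least $\frac12$ in chart units. The geodesic distance between $p$ and $q$ is at most $2a$. Both claims follow if $a$ is small enough. □

For large $K$, part (i) makes the test report dimension one at $p$, which is wrong if $k\ge2$. Note that $m=o(\log n)$ and $mc^k=O(\log n)$ together imply $m\log(2c)=o(\log n)$. So both failures persist at every constant multiple of the threshold in Theorem 2.

## 6. Conclusion

On tight samples, neighborhoods of constant size suffice for the adaptive neighborhood graph. On random samples with $m=o(\log n)$, connectivity requires $mc^k$ to be at least $(1-o(1))\log n/J_{k,m}$, and this bound is sharp. Passing to the $m$th nearest neighbor lowers the required $c$, but changes the required neighborhood size only by a bounded factor. To keep the guarantees of [5] at all points with neighborhoods of logarithmic size, $m$ itself must be of order $\log n$.

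For $k\ge2$ and fixed $m$, we have no closed form for $J_{k,m}$. Our method also does not determine the threshold constant for a fixed $c$, and in particular not for the nearest neighbor graph. The two length scales that we separate are then comparable.

## References

1. P. Balister, B. Bollobás, A. Sarkar, and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Adv. Appl. Probab.*, **37** (2005), 1–24.
2. P. Balister, B. Bollobás, A. Sarkar, and M. Walters. A critical constant for the $k$-nearest-neighbour model. *Adv. Appl. Probab.*, **41** (2009), 1–12.
3. T. Berry and T. Sauer. Consistent manifold representation for topological data analysis. *Found. Data Sci.*, **1** (2019), 1–38.
4. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edn. Springer-Verlag, New York (1998).
5. J. Giesen and U. Wagner. Shape dimension and intrinsic metric from samples of manifolds. *Discrete Comput. Geom.*, **32** (2004), 245–267.
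6. A.E. Holroyd. Sharp metastability threshold for two-dimensional bootstrap percolation. *Probab. Theory Related Fields*, **125** (2003), 195–224.
7. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, Cambridge (2017).
8. M.D. Penrose. The longest edge of the random minimal spanning tree. *Ann. Appl. Probab.*, **7** (1997), 340–361.
9. D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, New York (1969).
10. M. Walters. Small components in $k$-nearest neighbour graphs. *Discrete Appl. Math.*, **160** (2012), 2037–2047.
11. F. Xue and P.R. Kumar. The number of neighbors needed for connectivity of wireless networks. *Wireless Networks*, **10** (2004), 169–181.
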